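\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Goal}{\rel{Goal}}
\newcommand{\Val}{\rel{Val}}
\newcommand{\Nand}{\rel{Nand}}
\newcommand{\Rfd}{\rel{Refuted}}
\newcommand{\Open}{\rel{Open}}
\newcommand{\Ready}{\rel{Ready}}
\newcommand{\Cnt}{\rel{Cnt}}
\newcommand{\At}{\rel{At}}
\newcommand{\Succ}{\rel{Succ}}
\newcommand{\ff}{\mathbf{0}}
\newcommand{\tr}{\mathbf{1}}

\begin{document}
\pagestyle{plain}

\title{What the Polynomial Chase Computes\\ on Ordered Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Most termination conditions for the chase aim at polynomial running time, and each covers only some of the constraint sets that achieve it. We determine what the polynomial chase as a whole can compute, for Boolean queries on ordered instances, where a successor relation is supplied but no negative facts. A query is expressed by TGDs and EGDs that can be chased in polynomial time if and only if it has a {\it provable duality}: polynomial-time constructible circuits for the query and for its complement, together with Extended Frege proofs that no accepted instance is contained in a rejected one. For every such query we construct TGDs whose Datalog-first chase has polynomial length on all instances over the input schema. Consequently, on ordered instances, a fixed set of TGDs decides bipartite perfect matching in polynomially many chase steps, although this problem requires exponential monotone circuits. Moreover, one decidable termination condition covers all queries with a provable duality, up to rewriting the constraints. These are all monotone polynomial-time queries if Extended Frege is p-optimal, and they are not unless a complete disjoint \textsc{NP} pair exists.
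\end{abstract}

\section{Introduction}

The chase repairs a database instance until it satisfies a set of tuple and equality generating dependencies (TGDs and EGDs). Its result is a universal model, from which certain answers can be read off~\cite{fkmp2005,dnr2008}. Since termination is undecidable, applications rely on sufficient conditions such as weak acyclicity~\cite{fkmp2005}. Meier, Schmidt and Lausen~\cite{msl2009} looked for more general conditions that still give a polynomial bound. They proposed inductive restriction, and also a monitor that aborts a run when nulls are nested too deeply. In~\cite{msl2009b} they considered guarantees that hold for a suitably chosen order of chase steps.

How far can this programme go? TGDs whose Skolem chase always terminates express only Datalog queries~\cite{m2009,zzy2015}. Kr\"otzsch, Marx and Rudolph~\cite{kmr2019} showed that the terminating standard chase expresses more, even within \textsc{PTime}. They also studied the {\it Datalog-first} order, which postpones the creation of nulls as long as possible. Without a time bound the picture is complete: TGDs express exactly the recursively enumerable homomorphism-closed queries~\cite{rt2015}, and terminating TGDs the decidable ones~\cite{bckrt2021}. Decidable conditions for classes above \textsc{PTime} are given in~\cite{hk2024}. For polynomial time we know of no characterization. We give one for ordered instances and derive its consequences for termination conditions.

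{\bf A characterization of the polynomial chase.}
Constraints express only monotone queries, and a Datalog program unfolds into monotone circuits of polynomial size, even in the presence of an order~\cite{acy1995}. One might expect the polynomial chase to have the same limitation. We show that it does not. It can run a non-monotone polynomial-time algorithm, provided that there are efficiently constructible Extended Frege proofs that no accepted instance is contained in a rejected one. This proviso is also necessary (Theorem~\ref{thm:main}). In our construction, labeled nulls play the role of the variables of the proof, and existential quantifiers play the role of the extension rule. The theorem also shows that neither EGDs nor elaborate strategies add power: TGDs and the Datalog-first order suffice.

{\bf Consequences for chase termination.}
On ordered instances, the polynomial chase decides bipartite perfect matching, unsolvability of linear equations modulo~2, and infeasibility of linear programs (Corollary~\ref{cor:examples}). For matching, no choice of TGDs passes the monitor of~\cite{msl2009} at a fixed depth. Nevertheless, there is a decidable condition that guarantees a polynomial Datalog-first chase and is most general up to rewriting: every query of the polynomial chase is expressed, on ordered instances, by a set that satisfies it (Theorem~\ref{thm:complete}). For termination without a time bound, no decidable class has full expressive power~\cite{bckrt2021}. Finally, we place the question whether the polynomial chase reaches all monotone \textsc{PTime} queries between two open problems of proof complexity (Theorem~\ref{thm:ptime}).

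Our results concern Boolean queries, and constraint sets are compared by the query they express on ordered instances. As in data exchange, inputs contain no facts over auxiliary relations. The length bounds hold for all Datalog-first sequences; we do not claim them for arbitrary orders.

{\bf Structure.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:example} explains the main idea for perfect matching. Section~\ref{sec:char} contains the characterization and Section~\ref{sec:cons} its consequences. The proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

{\bf General mathematical notation.} We write $[n]$ for $\{1,\dots,n\}$. Bit vectors are compared componentwise, and $|b|$ is the number of ones in $b$.

{\bf Databases.} An instance $I$ is a set of facts over constants and labeled nulls, and $||I||$ is the number of values in it. A {\it source schema} consists of the unary relations $\rel{First}$ and $\rel{Last}$, the binary relation $\Succ$, and a finite non-empty set of {\it data relations} of positive arity. A {\it source instance} is a finite null-free instance over this schema. It is {\it ordered}, of size $n\geq 1$, if its domain is $[n]$ and its {\it order facts} are exactly $\rel{First}(1)$, $\rel{Last}(n)$ and $\Succ(i,i+1)$ for $i<n$.

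List the possible data facts over $[n]$ lexicographically as $f_1,\dots,f_m$, where $m=m(n)$. For $b\in\{0,1\}^m$, the ordered instance $I_b$ contains $f_i$ iff $b_i=1$. A {\it query} $Q$ is a family of functions $Q_n:\{0,1\}^{m(n)}\to\{0,1\}$. It is {\it monotone} if every $Q_n$ is. We usually omit the index $n$.

{\bf Constraints.} A TGD has the form $\phi(\overline{x})\to\exists\overline{z}\,\psi(\overline{x},\overline{z})$ and an EGD the form $\phi(\overline{x})\to x_i=x_j$. Here the body $\phi$ and the head $\psi$ are conjunctions of relational atoms, and all of $\overline{x}$ occur in $\phi$. A TGD without existential variables is {\it full}. Constraint sets are finite. They may use auxiliary relations, among them a nullary relation $\Goal$, and constants that do not occur in source instances. Source relations do not occur in heads. A set $\Sigma$ {\it expresses} $Q$ if, for every ordered $I_b$, we have $Q(b)=1$ iff every model of $\Sigma$ that contains $I_b$ contains $\Goal$.

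{\bf Chase.} We use the standard chase~\cite{fkmp2005}. A step applies a constraint to a match of its body at which the constraint is violated. A TGD step adds the head, with fresh nulls for $\overline{z}$. An EGD step replaces a null by the other value, and fails if both values are constants. A {\it chase sequence} is a maximal sequence of steps. Its instances map homomorphically, fixing constants, into every model of $\Sigma$ that contains the input. Hence, if $\Sigma$ expresses $Q$, a finite chase sequence on $I_b$ fails or produces $\Goal$ iff $Q(b)=1$.

A {\it polynomial-time strategy} for $\Sigma$ is a polynomial-time algorithm that outputs a finite chase sequence for every ordered instance. Let $\Sigma$ consist of TGDs. An instance is {\it closed} if it satisfies all full TGDs of $\Sigma$. A chase sequence is {\it Datalog-first} if non-full TGDs are applied to closed instances only. A {\it derivation} is a finite sequence of TGD applications to matches that need not be violated.

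{\bf Proofs.} Extended Frege (EF) is textbook propositional calculus together with the extension rule, which introduces a fresh variable as an abbreviation of a formula. To prove a statement about circuits means to prove that the gate definitions imply it. EF refutations of a set of clauses can be translated in polynomial time into extended resolution refutations, that is, resolution refutations that may use the defining clauses of additional gates. The choice of a complete basis of gates is immaterial. We refer to~\cite{cr1979,k1995} for these facts.

\section{A Motivating Example}
\label{sec:example}

An airline has $n$ crews and $n$ flights, and a fact $\rel{qualified}(i,j)$ says that crew $i$ can operate flight $j$. We want TGDs that produce $\Goal$ iff this bipartite graph $b$ has a perfect matching. A matching algorithm needs to know which edges are absent, and the body of a TGD cannot test this.

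If the number $t=|b|$ of edges were known, absence would be a positive property: an edge is absent iff at least $t$ other edges are present. This is Berkowitz's observation on slice functions~\cite{b1982}. But we cannot simply run the algorithm for every $t$. For $t<|b|$ each edge of $b$ appears both present and absent, and the algorithm may accept by mistake.

We therefore argue by refutation. The graph $b$ has a perfect matching iff the following hypothesis is false for each $\ell=0,\dots,m$.
\begin{quote}
$H_\ell$: some graph $x\geq b$ with exactly $\ell$ edges has no perfect matching.
\end{quote}
The chase turns to $H_{\ell+1}$ only after it has refuted $H_\ell$. For $\ell<|b|$, counting refutes $H_\ell$, so mistakes do no harm. For $\ell=|b|$ the only candidate is $x=b$, and all its bits are known. If $b$ has no perfect matching, the chase stops here.

Otherwise the chase must also refute $H_\ell$ for $\ell>|b|$, where there may be exponentially many candidates. It represents the unknown bits of $x$ by nulls and reasons about all candidates at once. On $x$ it symbolically runs an algorithm that looks for a vertex cover with $n-1$ vertices. The perfect matching of $b$ lies in $x$, so such a cover contradicts the pigeonhole principle. This contradiction has a short EF proof, which the chase can replay with one null per gate.

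One difficulty remains. To find the matching of $b$, the chase again has to try every $t$, and the contradictory bits for $t<|b|$ could now give rise to exponentially many nulls. So it tries $t=m,m-1,\dots,0$ in this order. The correct value comes before all dangerous ones, and once $H_\ell$ is refuted, full TGDs satisfy every remaining demand for a null.

\section{The Polynomial Chase and Provable Duality}
\label{sec:char}

The example used certificates for both answers, which is Edmonds' notion of a good characterization~\cite{e1965}, and a short proof that the certificates exclude each other. We now make this precise. Formulas like (\ref{eq:dual}) below are familiar from monotone feasible interpolation~\cite{k1997}, where short proofs in weak systems yield small monotone circuits.

{\bf Provable Duality.} Let $x$ and $y$ be tuples of $m(n)$ propositional variables.

\begin{definition} \em
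A query $Q$ has a {\it provable duality} if some polynomial-time algorithm, on input $1^n$, outputs a circuit $Y$ that computes $Q_n$, a circuit $N$ that computes $\neg Q_n$, and an EF proof of
\begin{equation}\label{eq:dual}
\neg\Big(Y(y)\wedge N(x)\wedge\bigwedge\nolimits_{i\in[m]}(y_i\to x_i)\Big).
\end{equation}
\end{definition}

The circuits may use negation. Their correctness need not be provable, and neither need $Y(x)\vee N(x)$.

\begin{example}\label{ex:matching}
For perfect matching, $Y(y)$ runs a matching algorithm to obtain bits $\mu_{ij}$, and checks that they form a permutation matrix with $\mu_{ij}\to y_{ij}$. The circuit $N(x)$ computes a vertex cover with at most $n-1$ vertices if there is one. By K\H{o}nig's theorem this is the case iff $x$ has no perfect matching. The cover is given by bits $c_{h,v}$ for $h\in[n-1]$, meaning that its $h$-th vertex is $v$. Writing $j'$ for the $j$-th right vertex, $N$ checks that every $h$ has at most one vertex and that $x_{ij}\to\bigvee_h(c_{h,i}\vee c_{h,j'})$.

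Put $P_{i,h}:=\bigvee_j(\mu_{ij}\wedge(c_{h,i}\vee c_{h,j'}))$. The checks and $y\leq x$ directly imply that every $i\in[n]$ has some $h\in[n-1]$ with $P_{i,h}$, and that no two $i$ share an $h$. Cook's proof of the pigeonhole principle~\cite{c1976} now yields (\ref{eq:dual}).
\end{example}

The following theorem is our main result.

\begin{theorem}\label{thm:main} \em
For a query $Q$ on ordered instances, the following are equivalent.
\begin{itemize}
\item[(a)] $Q$ is expressed by a set of TGDs and EGDs that has a polynomial-time strategy.
\item[(b)] There are a set $\Sigma$ of TGDs and a polynomial-time algorithm that, given an ordered $I_b$, outputs a derivation of $\Goal$ from $I_b$ if $Q(b)=1$, and otherwise a finite model of $\Sigma$ that contains $I_b$ but not $\Goal$.
\item[(c)] $Q$ has a provable duality.
\item[(d)] $Q$ is expressed by a set of TGDs for which one polynomial in $||I||$ bounds the length of every Datalog-first chase sequence on every source instance $I$, ordered or not.
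\end{itemize}
\end{theorem}

The model in (b) need not be universal, and it need not come from a chase. Thus, up to rewriting, the Datalog-first chase is as strong on ordered instances as any polynomial-time reasoner that justifies its answers by derivations and finite countermodels.

{\bf From the Chase to Proofs.} The first two implications rest on the usual axiomatization of equality and on the fact that a derivation maps into every model. EF can define this homomorphism step by step.

\begin{lemma}\label{lem:ab} \em In Theorem~\ref{thm:main}, (a) implies (b). \end{lemma}

\begin{lemma}\label{lem:bc} \em In Theorem~\ref{thm:main}, (b) implies (c). \end{lemma}

{\bf From Proofs to the Chase.} Relations have fixed arity, so we need proofs that consist of short clauses. Below, $\kappa\geq3$ is an absolute constant, determined in the proof of Lemma~\ref{lem:narrow}. A {\it wire} is an input or a gate of a circuit, and we use wires as propositional variables.

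\begin{definition} \em
A {\it package} for size $n$ consists of a NAND circuit $C$ with inputs $x,y$, a wire $Y$ reached only from inputs in $y$, a wire $N$ reached only from inputs in $x$, and a sequence of clauses that ends with the empty clause. Each clause has at most $\kappa$ literals. It is a logical consequence of at most $\kappa$ earlier clauses or one of the following {\it hypotheses}:
\begin{itemize}
\item $g_1\vee g$, \ $g_2\vee g$ \ and \ $\neg g_1\vee\neg g_2\vee\neg g$, for a gate $g$ with inputs $g_1,g_2$;
\item the unit clauses $Y$ and $N$, and $\neg y_i\vee x_i$ for $i\in[m]$.
\end{itemize}
The package is {\it total} if $Y(b)=1$ or $N(b)=1$ for every $b$. A {\it generator} is a Turing machine with an explicit polynomial time bound that maps each $1^n$ to a package for size $n$.
\end{definition}

The hypotheses are unsatisfiable. Taking $x=y$, we see that $N$ and $Y$ compute complementary functions in a total package.

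\begin{lemma}\label{lem:narrow} \em
If $Q$ has a provable duality, then some generator outputs, for every $n$, a total package in which $Y$ computes $Q_n$.
\end{lemma}

Fix a generator $G$. A {\it slot} is a triple $s=(\ell,t,g)$ of a {\it level} $\ell\in\{0,\dots,m\}$, a {\it stage} $t\in\{0,\dots,m\}$ and a wire $g$. We order the slots of one level by decreasing stage, and within a stage topologically. The following {\it tables} depend only on $n$.
\begin{itemize}
\item $\rel{Lev}(\ell)$ holds for every level.
\item $\rel{Inp}(s,i,\theta)$ holds if $s=(\ell,t,x_i)$ and $\theta=\ell$, or if $s=(\ell,t,y_i)$ and $\theta=t$.
\item $\rel{Gate}(\ell,s,s_1,s_2)$ holds if $s=(\ell,t,g)$ and $s_j=(\ell,t,g_j)$, where $g$ is a gate with inputs $g_1,g_2$.
\item $\rel{Out}(\ell,s)$ holds if $s=(\ell,t,N)$ for some $t$.
\item $\rel{Start}(\ell,s)$ marks the first slot of level $\ell$, and $\rel{Next}(s,s')$ links consecutive slots of a level.
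\end{itemize}

We use two constants $\ff,\tr$ as truth values and place them in front of the order on $[n]$. Numbers and slots are coded by tuples of fixed length over this domain, and we write such a tuple as one variable. Datalog with negated input relations defines all polynomial-time relations on ordered structures, effectively in a clocked machine~\cite{p1985,ahv1995}. The complements of the order relations are positively definable from the transitive closure of the successor. Hence full TGDs derive exactly the tables, and likewise the arithmetic used below ($0$, $m$, $+1$ and $\neq$ on numbers up to $m+1$).

Further full TGDs derive $\rel{Bit}(i)$ from the data fact $f_i$. For $0\leq i\leq m$ and $j\in[m]$ we add
\begin{gather*}
\to\Cnt(i,0,0),\qquad \Cnt(i,j-1,c)\to\Cnt(i,j,c),\\
\Cnt(i,j-1,c),\ \rel{Bit}(j),\ j\neq i\to\Cnt(i,j,c+1).
\end{gather*}
On $I_b$ these rules derive $\Cnt(i,m,c)$ iff $|b|-b_i\geq c$, where $b_0:=0$.

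For every sign pattern $\sigma$ of length at most $\kappa$ we have a relation $\rel{Cl}_\sigma$. If $D$ is a list of literals with signs $\sigma$ and terms $\overline{u}$, then $[D]_\ell$ denotes the atom $\rel{Cl}_\sigma(\ell,\overline{u})$. For the empty list we write $\Rfd(\ell)$. The set $\Sigma_G$ consists of the auxiliary rules above and the rules in Figure~\ref{fig:rules}. Only $\alpha_3$ and $\alpha_5$ create nulls.

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
Let $B$ abbreviate \ $\Ready(s),\ \rel{Gate}(\ell,s,s_1,s_2),\ \Val(s_1,u),\ \Val(s_2,v)$.
\[
\begin{array}{ll}
\alpha_1: & \rel{Inp}(s,i,\theta),\ \rel{Bit}(i)\to\Val(s,\tr)\\
\alpha_2: & \rel{Inp}(s,i,\theta),\ \Cnt(i,m,\theta)\to\Val(s,\ff)\\
\alpha_3: & \rel{Inp}(s,i,\theta)\to\exists u\ \Val(s,u)\\[4pt]
\alpha_4: & \rel{Lev}(\ell)\to[\tr]_\ell,\ [\neg\ff]_\ell,\ \Nand(\ell,\ff,\ff,\tr),\ \Nand(\ell,\ff,\tr,\tr),\\
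 & \phantom{\rel{Lev}(\ell)\to{}}\Nand(\ell,\tr,\ff,\tr),\ \Nand(\ell,\tr,\tr,\ff)\\
\alpha_5: & B\to\exists w\ \Nand(\ell,u,v,w)\\
\alpha_6: & B,\ \Nand(\ell,u,v,w)\to\Val(s,w)\\
\alpha_7: & B,\ \Rfd(\ell)\to\Nand(\ell,u,v,\ff)\\[4pt]
\alpha_8: & \Nand(\ell,u,v,w)\to[u\vee w]_\ell,\ [v\vee w]_\ell,\ [\neg u\vee\neg v\vee\neg w]_\ell\\
\alpha_9: & \rel{Out}(\ell,s),\ \Val(s,u)\to[u]_\ell\\
\alpha_{10}: & \rel{Lev}(\ell),\ [D_1]_\ell,\dots,[D_r]_\ell,\ \Val(s_1,u_1),\dots,\Val(s_j,u_j)\to[D]_\ell\\
\alpha_{11}: & \rel{Lev}(\ell),\ \Cnt(0,m,\ell+1)\to\Rfd(\ell)\\[4pt]
\alpha_{12}: & \to\Open(0)\qquad\Open(\ell),\ \Rfd(\ell)\to\Open(\ell+1)\\
 & \Open(m+1)\to\Goal\\
\alpha_{13}: & \Open(\ell),\ \rel{Start}(\ell,s)\to\Ready(s)\\
 & \Ready(s),\ \Val(s,u),\ \rel{Next}(s,s')\to\Ready(s')
\end{array}
\]
There is one rule $\alpha_{10}$ for every valid inference $D_1,\dots,D_r\models D$ with $r\leq\kappa$ and clauses of length at most $\kappa$, where $u_1,\dots,u_j$ are the variables of $D$. Up to renaming, these are finitely many rules.
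\end{minipage}}
\caption{TGDs that replay a propositional refutation on labeled nulls.}
\label{fig:rules}
\end{figure}

Two ingredients have precedents. Reasoning about all completions of the input is used in~\cite{rt2015,bckrt2021}, where the completions are enumerated. Rule $\alpha_7$, which blocks a TGD by supplying a dummy witness, is a local form of the emergency brake of~\cite{kmr2019,bckrt2021}.

\begin{lemma}\label{lem:core} \em
For every generator $G$ there is a polynomial $P$ such that every Datalog-first chase sequence with $\Sigma_G$ on an ordered instance $I_b$ of size $n$ has the following properties.
\begin{itemize}
\item Its length is bounded by a function of $n$.
\item If the package for size $n$ is total, then its length is at most $P(n)$, and its result contains $\Goal$ iff $Y(b)=1$.
\end{itemize}
\end{lemma}

This is a data-dependent guarantee in the sense of~\cite{msl2009}, because it presupposes an ordered input. The last lemma extends it to all source instances.

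\begin{lemma}\label{lem:front} \em
From a set $\Sigma$ of TGDs one can compute a set $\Sigma^+$ of TGDs with the following property. If the Datalog-first sequences of $\Sigma$ are polynomially bounded on ordered instances, then those of $\Sigma^+$ are polynomially bounded on all source instances, and both sets express the same query.
\end{lemma}

\section{Consequences for Chase Termination}
\label{sec:cons}

{\bf Beyond Monotone Circuits.} By Theorem~\ref{thm:main}, an efficient chase can be obtained from an algorithm and the easy direction of a duality theorem.

\begin{corollary}\label{cor:examples} \em
The following queries on ordered instances satisfy Theorem~\ref{thm:main}(d):
\begin{itemize}
\item a bipartite graph has a perfect matching;
\item a system of equations $X_i+X_j+X_k=c$ over $\mathbb{F}_2$ has no solution;
\item a system of constraints $X_i+X_j=X_k$, $X_i\leq X_j$ and $X_i=1$ has no rational solution.
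\end{itemize}
\end{corollary}

Here every equation or inequality is given by one fact. Perfect matching requires monotone circuits of superpolynomial size~\cite{r1985}, and in fact of size $2^{n^{1/3-o(1)}}$~\cite{cgrss2025}. So the polynomial chase is exponentially stronger than monotone circuits, and its nulls cannot be replaced by polynomially many precomputed values and a Datalog program.

This limits the monitor of~\cite{msl2009}. Its graph has an edge from each null used in the body of a step to each null created by that step. A run is stopped when it is {\it $k$-cyclic}, that is, when an edge type occurs $k$ times along a path.

\begin{proposition}\label{prop:monitor} \em
Let $\Sigma$ be any set of TGDs that expresses perfect matching. For every $k$ there is an ordered instance with a perfect matching on which every finite sequence of chase steps that produces $\Goal$ is $k$-cyclic.
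\end{proposition}

{\bf A Complete Termination Condition.} A different kind of condition loses no query. The reason is that proofs can be checked, whereas totality only has to be tested lazily.

\begin{theorem}\label{thm:complete} \em
For every source schema there is a decidable class $\mathcal{K}$ of sets of TGDs with the following properties.
\begin{itemize}
\item For each $\Sigma\in\mathcal{K}$, some polynomial in $||I||$ bounds the length of all Datalog-first chase sequences on all source instances $I$.
\item If a set of TGDs and EGDs has a polynomial-time strategy, then some member of $\mathcal{K}$ expresses the same query on ordered instances.
\end{itemize}
\end{theorem}

The class $\mathcal{K}$ is a normal form and is not meant as a test for hand-written constraints. The translation into $\mathcal{K}$ uses the strategy and its time bound, and we do not claim that the polynomial in the first item is computable from $\Sigma$.

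{\bf Monotone Polynomial Time.} Every query in Theorem~\ref{thm:main} is monotone and in \textsc{PTime}. To discuss the converse, we recall two notions. EF is {\it p-optimal} if the proofs of every propositional proof system can be translated into EF proofs in polynomial time. A pair $(U_0,U_1)$ of disjoint \textsc{NP} sets is {\it complete} if for every such pair $(A,B)$ some polynomial-time function maps $A$ into $U_0$ and $B$ into $U_1$. It is open whether EF is p-optimal. The existence of complete pairs, a question going back to Razborov~\cite{r1994}, is also open, and it is conjectured that there are none~\cite{p2017}.

\begin{theorem}\label{thm:ptime} \em
Let $(\ast)$ be the statement that, over every source schema, every monotone \textsc{PTime} query on ordered instances satisfies the conditions of Theorem~\ref{thm:main}.
\begin{itemize}
\item If EF is p-optimal, then $(\ast)$ holds.
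\item If $(\ast)$ holds, then there is a complete disjoint \textsc{NP} pair.
\end{itemize}
\end{theorem}

Under the conjecture, therefore, the polynomial chase misses some monotone \textsc{PTime} query even on ordered instances. An unconditional proof of this would show that EF is not p-optimal.

\newpage
\appendix
{\large \bf APPENDIX}

\section{Proof of Lemma~\ref{lem:ab}}

Let $\Sigma$ express $Q$ and have a polynomial-time strategy. We build a set $\Sigma'$ of TGDs with two new relations $\rel{Eq}$ and $\rel{Lt}$. Keep the TGDs of $\Sigma$, and replace each EGD $\phi\to x_i=x_j$ by $\phi\to\rel{Eq}(x_i,x_j),\rel{Eq}(x_j,x_i)$. For every position of every auxiliary relation $R$ of $\Sigma$, add
\[ R(\dots,u,\dots),\ \rel{Eq}(u,v)\to R(\dots,v,\dots). \]
Add full TGDs that derive a strict linear order $\rel{Lt}$ on the constants of $\Sigma$ followed by $[n]$. Finally, add $\rel{Lt}(u,v),\rel{Eq}(u,v)\to\Goal$.

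Run the strategy on $I_b$, and rename nulls so that no name is reused. We simulate its sequence by a derivation with $\Sigma'$ whose facts always include the current instance. A TGD step is copied. For an EGD step we derive the two $\rel{Eq}$ facts and rewrite the affected facts one position at a time. Source facts contain no nulls and are never affected. A failing step yields $\Goal$ through $\rel{Lt}$. The simulation takes polynomial time, and it derives $\Goal$ if $Q(b)=1$.

If $Q(b)=0$, the sequence ends in a model of $\Sigma$ that contains $I_b$ but not $\Goal$. Interpreting $\rel{Eq}$ as the identity and $\rel{Lt}$ as the above order turns it into a model of $\Sigma'$.

\section{Proof of Lemma~\ref{lem:bc}}

Let the polynomial $p=p(n)$ bound the running time of the algorithm in (b). Let $K$ consist of $[n]$ and the constants of $\Sigma$. By adding dummy quantifiers, we may assume that every TGD has exactly $r$ existential variables. By repeating steps and renaming, we may assume that every output derivation has exactly $p$ steps, and that step $j$ uses the nulls $\nu_{j,1},\dots,\nu_{j,r}$. Let $V_j$ consist of $K$ and the nulls of the first $j$ steps. We may also assume that every output model has its values in a fixed set $W\supseteq K$ of size $|K|+p$.

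A {\it trigger for step $j$} is a pair $\tau=(\alpha,\overline{a})$, where $\alpha\in\Sigma$ and $\overline{a}$ assigns values from $V_{j-1}$ to the body variables. It determines sets of atoms $body(\tau)$ over $V_{j-1}$ and $head(\tau)$ over $V_j$. Since $\Sigma$ is fixed, there are polynomially many triggers and atoms.

{\bf The circuit $Y$.} It runs the algorithm on $I_y$ and produces bits $t_{j,\tau}$, meaning that step $j$ applies $\tau$. All these bits are $0$ if the output is a model. For atoms $F$ over $V_0$, let $d_{0,F}$ be $y_i$ if $F=f_i$, $1$ if $F$ is an order fact, and $0$ otherwise. For atoms $F$ over $V_j$ the circuit computes
\[ d_{j,F}:=d_{j-1,F}\vee\bigvee\nolimits_{\tau:\,F\in head(\tau)}t_{j,\tau}, \]
where $d_{j-1,F}:=0$ if $F$ is not over $V_{j-1}$. It outputs the conjunction of these checks:
\begin{itemize}
\item[(Y1)] for each $j$, exactly one $t_{j,\tau}$ holds;
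\item[(Y2)] $t_{j,\tau}\to d_{j-1,F}$ for all $F\in body(\tau)$;
\item[(Y3)] $d_{p,\Goal}$.
\end{itemize}

{\bf The circuit $N$.} It runs the algorithm on $I_x$ and produces a bit $e_F$ for every atom $F$ over $W$, describing the model. All these bits are $0$ if the output is a derivation. For tuples $\overline{u},\overline{w}$ over $W$, let $\phi_\alpha(\overline{u})$ and $\psi_\alpha(\overline{u},\overline{w})$ be the conjunctions of the bits $e_F$ for the instantiated body and head of $\alpha$. The circuit outputs the conjunction of these checks:
\begin{itemize}
\item[(N1)] $x_i\to e_{f_i}$ for all $i$, and $e_F$ for all order facts $F$;
\item[(N2)] $\phi_\alpha(\overline{u})\to\bigvee_{\overline{w}\in W^r}\psi_\alpha(\overline{u},\overline{w})$ for all $\alpha$ and $\overline{u}$;
\item[(N3)] $\neg e_{\Goal}$.
\end{itemize}
By (b), $Y$ computes $Q_n$ and $N$ computes $\neg Q_n$.

{\bf The EF proof.} We derive a contradiction from the six checks and $y\leq x$. The way in which the bits $t_{j,\tau}$ and $e_F$ are computed plays no role.

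Introduce extension variables $\sigma_{\alpha,\overline{u},\overline{w}}$ saying that $\overline{w}$ is the first tuple with $\psi_\alpha(\overline{u},\overline{w})$, or the first tuple of $W^r$ if there is no such tuple. By going through $W^r$ in order, we derive that exactly one of these variables holds for each $(\alpha,\overline{u})$. With (N2) we also derive
\begin{equation}\label{eq:skolem}
\sigma_{\alpha,\overline{u},\overline{w}}\wedge\phi_\alpha(\overline{u})\to\psi_\alpha(\overline{u},\overline{w}).
\end{equation}
Next we introduce variables $h_{v,w}$ for $v\in V_p$ and $w\in W$. We write $h(\overline{a})=\overline{u}$ for $\bigwedge_i h_{a_i,u_i}$. For $v\in K$, let $h_{v,w}$ be true iff $v=w$. A {\it case for step $j$} is a formula
\[ t_{j,(\alpha,\overline{a})}\ \wedge\ h(\overline{a})=\overline{u}\ \wedge\ \sigma_{\alpha,\overline{u},\overline{w}}. \]
Define $h_{\nu_{j,i},w}$ as the disjunction of all cases for step $j$ with $w_i=w$. For $j=0,\dots,p$ we derive the following polynomially many formulas:
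\begin{itemize}
\item[(H1)] for each $v\in V_j$, exactly one $h_{v,w}$ holds;
\item[(H2)] $d_{j,R(\overline{c})}\wedge h(\overline{c})=\overline{v}\to e_{R(\overline{v})}$, for all atoms $R(\overline{c})$ over $V_j$ and all $\overline{v}$ over $W$.
\end{itemize}

For $j=0$ they follow from the definitions, $y\leq x$ and (N1). Let $j>0$. By (Y1), by (H1) for $j-1$, and by the corresponding property of $\sigma$, exactly one case for step $j$ holds. We treat the cases one by one. If $\overline{u}$ does not respect the repetitions and the elements of $K$ in $\overline{a}$, the case contradicts (H1).

In any other case, $h_{\nu_{j,i},w}$ holds exactly for $w=w_i$, which gives (H1). From (Y2) and from (H2) for $j-1$ we obtain $\phi_\alpha(\overline{u})$, and so $\psi_\alpha(\overline{u},\overline{w})$ by (\ref{eq:skolem}). Now consider a formula (H2) for $j$. If $R(\overline{c})\notin head(\alpha,\overline{a})$, then $d_{j,R(\overline{c})}$ equals $d_{j-1,R(\overline{c})}$. The formula is then trivial or follows from (H2) for $j-1$. Otherwise the case fixes all $h$-variables of the entries of $\overline{c}$. Then either $h(\overline{c})=\overline{v}$ is false, or $e_{R(\overline{v})}$ is a conjunct of $\psi_\alpha(\overline{u},\overline{w})$.

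Finally, (H2) for $j=p$ and the atom $\Goal$ contradicts (Y3) and (N3). There are polynomially many steps, cases and formulas. Within a case we only propagate known truth values through formulas of polynomial size. Hence the proof can be written down in polynomial time.

\section{Proof of Lemma~\ref{lem:narrow}}

Translate the EF proof of (\ref{eq:dual}) into extended resolution over NAND gates. This gives a circuit $C$ that contains $Y$ and $N$, and a resolution refutation of its hypotheses. It remains to shorten the clauses, which we do by the usual device of naming partial disjunctions.

Let $\lambda_1,\dots,\lambda_L$ be the literals over the wires of $C$. For every clause $D$ of the refutation, let $p_{D,0}$ be a wire that computes $0$. If $\lambda_j\in D$, let $p_{D,j}$ be a new wire that computes $p_{D,j-1}\vee\lambda_j$. Otherwise let $p_{D,j}$ be the wire $p_{D,j-1}$. Each new wire costs a constant number of NAND gates.

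We derive the unit clause $p_{D,L}$ for every $D$ in turn. A hypothesis $D$ has at most three literals, so $p_{D,L}$ follows from $D$ and constantly many gate clauses. Now let $D$ be the resolvent of $E$ and $F$, with $E\subseteq D\cup\{z\}$ and $F\subseteq D\cup\{\neg z\}$. For $j=0,\dots,L$ we derive
\[ \neg p_{E,j}\vee z\vee p_{D,j}\qquad\mbox{and}\qquad\neg p_{F,j}\vee\neg z\vee p_{D,j}. \]
Each of these clauses follows from constantly many gate clauses and, if $j>0$, its predecessor. The two clauses for $j=L$, together with $p_{E,L}$ and $p_{F,L}$, imply $p_{D,L}$. If $D$ is empty, then $p_{D,L}$ is $p_{D,0}$, and its gate clauses yield the empty clause. The lengths of all clauses and the numbers of premises are bounded by an absolute constant $\kappa$. The package is total because $Y$ and $N$ compute $Q_n$ and $\neg Q_n$.

\section{Proof of Lemma~\ref{lem:core}}

Fix a Datalog-first sequence on $I_b$. We call $u$ a {\it value} of a slot $s$ if $\Val(s,u)$ is present. Input slots receive values only through $\alpha_1$--$\alpha_3$, and gate slots only through $\alpha_6$.

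An input slot has at most three values. For each $(\ell,u,v)$ there are at most three $w$ with $\Nand(\ell,u,v,w)$, namely $\ff$, $\tr$ and one null. By induction along $C$, the number of values of every slot is bounded by a function of $n$. So is the number of nulls. Every step adds a fact, and the first claim follows.

Now let the package be total. The tables, the counting relations and all consequences of $\alpha_1$, $\alpha_2$, $\alpha_4$ and $\alpha_{11}$ are derived before the first null is created. At that time, a slot $s$ with $\rel{Inp}(s,i,\theta)$ has the following values.
\begin{itemize}
\item If $\theta<|b|$, it has the value $\ff$, and also $\tr$ if $b_i=1$.
\item If $\theta=|b|$, it has exactly the value $b_i$.
\item If $\theta>|b|$, it has exactly the value $\tr$ if $b_i=1$, and no value if $b_i=0$.
\end{itemize}
Afterwards, an input slot without a value can receive one null, and the other input slots do not change.

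\medskip\noindent
{\bf Claim 1.} {\it If $N(b)=1$, then neither $\Rfd(|b|)$ nor $\Goal$ is ever derived.}

\smallskip
We give a model of $\Sigma_G$ that contains $I_b$ and neither of these facts. Start with $I_b$ and all consequences of the auxiliary rules. Make every slot ready, and let $\Open(\ell)$ hold iff $\ell\leq|b|$. All values are taken from $\{\ff,\tr\}$.
\begin{itemize}
\item At a level $\ell\neq|b|$, every slot has both values, and all $\Nand$ and clause facts hold.
\item At level $|b|$, the relation $\Nand$ is the truth table, and exactly the true clauses hold. A slot whose wire is reached only from $x$ has just the value of this wire at $x=b$. Every other slot has both values.
\end{itemize}
Rules $\alpha_1$--$\alpha_{11}$ hold trivially at the levels $\ell\neq|b|$. Consider level $|b|$. Rules $\alpha_1$--$\alpha_3$ hold by the list above, since the slots of $x$ have $\theta=|b|$. Rules $\alpha_4$--$\alpha_6$ and $\alpha_8$ hold by the truth table. Rule $\alpha_9$ holds since $N(b)=1$, and $\alpha_{10}$ holds since its inferences are valid. The bodies of $\alpha_7$ and $\alpha_{11}$ are false. Finally, $\alpha_{13}$ holds trivially, and $\alpha_{12}$ holds because $\Rfd(|b|)$ is absent.

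\medskip\noindent
{\bf Claim 2.} {\it Let $J$ be a closed instance of the sequence with $\Rfd(\ell)\notin J$. Then $\ell\geq|b|$, and the following hold in $J$.
\begin{itemize}
\item[(i)] For all $u,v$ there is at most one $w$ with $\Nand(\ell,u,v,w)$.
\item[(ii)] Every slot $(\ell,t,g)$ with $t\geq|b|$ has at most one value.
\item[(iii)] If $\ell=|b|$, all values of slots $(\ell,t,g)$ with $t\leq|b|$ lie in $\{\ff,\tr\}$.
\end{itemize}}

We have $\ell\geq|b|$ by $\alpha_{11}$. Rule $\alpha_7$ has not been applied at level $\ell$. So, apart from the truth table, the $\Nand$ facts of this level stem from $\alpha_5$, which is applied only if no $w$ exists. This proves (i). Statements (ii) and (iii) hold for input slots by the list above, and follow for gate slots by induction, using (i).

\medskip\noindent
{\bf Claim 3.} {\it Let $Y(b)=1$, and let $J$ be a closed instance of the sequence in which every slot $(\ell,|b|,g)$ of level $\ell$ has a value. Then $\Rfd(\ell)\in J$.}

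\smallskip
Suppose not. By Claim~2, every such slot has a unique value $val(g)$. For a gate $g$ with inputs $g_1,g_2$, this value stems from $\alpha_6$, so $J$ contains $\Nand(\ell,val(g_1),val(g_2),val(g))$. We have $val(y_i)=b_i$ for all $i$. By Claim~2(i) and the truth table, it follows that $val(Y)=\tr$.

We show that $[val(D)]_\ell\in J$ for every clause $D$ of the package, where $val$ is applied to each wire in $D$. For gate clauses this follows from $\alpha_8$, for the unit clause $Y$ from $\alpha_4$, and for the unit clause $N$ from $\alpha_9$. Consider $\neg y_i\vee x_i$. If $b_i=0$ then $val(y_i)=\ff$, and if $b_i=1$ then $val(x_i)=\tr$. In both cases $\alpha_{10}$ obtains the clause by weakening a unit clause of $\alpha_4$. Every other clause follows from earlier ones by $\alpha_{10}$. It does not matter if different wires have the same value, because matches need not be injective. The last clause gives $\Rfd(\ell)\in J$, a contradiction.

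\medskip\noindent
{\bf Claim 4.} {\it For every slot, at most one null is created.}

\smallskip
This is clear for $\alpha_3$. Suppose that $\alpha_5$ is applied to an instance $J$, with the slot $s=(\ell,t,g)$ and the values $u,v$. Then $J$ is closed. We have $\Rfd(\ell)\notin J$, since otherwise $\alpha_7$ would have satisfied the match. Hence Claim~2 applies. Moreover, $\Ready(s)\in J$ implies that $\Open(\ell)\in J$ and that all earlier slots of level $\ell$ have values.

Assume that $t<|b|$. If $\ell=|b|$, then $u,v\in\{\ff,\tr\}$ by Claim~2(iii), and the truth table satisfies the match. If $\ell>|b|$, then $\Open(\ell)\in J$ implies $\Rfd(|b|)\in J$. By Claim~1 we get $N(b)=0$, and by totality $Y(b)=1$. Stage $|b|$ precedes stage $t$, so Claim~3 gives $\Rfd(\ell)\in J$. Both cases are contradictory.

Thus $t\geq|b|$. By Claim~2(ii), $u$ and $v$ are the only values of the two slots that feed $s$. An earlier application of $\alpha_5$ with the slot $s$ would have used the same values and satisfied the match. This proves Claim~4.

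\medskip
There are polynomially many slots, hence polynomially many values and facts. This bounds the length of the sequence.

Let $J$ be its result, which satisfies $\Sigma_G$. If $Y(b)=0$, then $N(b)=1$, and $\Goal\notin J$ by Claim~1. Let $Y(b)=1$, and suppose that $\Open(\ell)\in J$ for some $\ell\leq m$. By induction along the order of slots, rules $\alpha_3$, $\alpha_5$, $\alpha_6$ and $\alpha_{13}$ make every slot of level $\ell$ ready and give it a value. Claim~3 yields $\Rfd(\ell)\in J$, so $\Open(\ell+1)\in J$. Starting from $\Open(0)$, we obtain $\Goal\in J$.

\section{Proof of Lemma~\ref{lem:front}}

The set $\Sigma^+$ copies the input onto a path of nulls and runs $\Sigma$ on the copy. In $\Sigma$, replace every source relation $R$ by a new relation $R'$, and add an atom $\rel{Last}'(e)$ with a new variable $e$ to every body. Then add the following rules, where $\At$ and $\rel{Lt}$ are new and $R$ ranges over $\rel{Last}$ and the data relations.
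\[
\begin{array}{ll}
\beta_1: & \to\exists z\ \rel{First}'(z)\\
\beta_2: & \rel{First}'(z),\ \rel{First}(a)\to\At(a,z)\\
\beta_3: & \At(a,z),\ \Succ(a,a')\to\exists z'\ \Succ'(z,z')\\
\beta_4: & \At(a,z),\ \Succ(a,a'),\ \Succ'(z,z')\to\At(a',z')\\
\beta_5: & \Succ'(z,z')\to\rel{Lt}(z,z')\qquad\rel{Lt}(z,z'),\ \rel{Lt}(z',z'')\to\rel{Lt}(z,z'')\\
\beta_6: & \At(a,z),\ \At(a,z'),\ \rel{Lt}(z,z')\to\Goal\\
\beta_7: & \rel{Last}'(z),\ \At(a,z),\ \Succ(a,a')\to\Goal\\
\beta_8: & R(a_1,\dots,a_r),\ \At(a_1,z_1),\dots,\At(a_r,z_r)\to R'(z_1,\dots,z_r)
\end{array}
\]
Finally, for every non-full TGD $\phi\to\exists\overline{z}\,\psi$ obtained so far, add the full TGD $\phi,\Goal\to\psi[\overline{z}/\ff]$. A closed instance that contains $\Goal$ then satisfies $\Sigma^+$. So a Datalog-first sequence creates nulls only at closed instances without $\Goal$. It suffices to bound the number of these nulls.

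As long as $\rel{Last}'$ is empty, the rules from $\Sigma$ do not apply. In a closed instance of this phase without $\Goal$, the nulls form a $\Succ'$-path $z_1,\dots,z_j$. The fact $\At(a,z_i)$ holds iff a $\Succ$-walk with $i-1$ edges leads from an element of $\rel{First}$ to $a$. For $i\geq 2$ some such $a$ exists, and by $\beta_6$ no $a$ serves two nulls. Thus this phase creates at most $||I||+2$ nulls.

Suppose that a closed instance without $\Goal$ but with non-empty $\rel{Last}'$ is reached, and consider the first one. Then $\rel{Last}'$ contains only the newest null $z_n$, since the $\At$ facts of the older nulls were complete before $z_n$ was created. By $\beta_7$, the path is not extended again. So the primed relations form an ordered instance of size $n$, up to isomorphism, and they do not change before $\Goal$ appears. On the relations of $\Sigma$, the current instance is the closure of this ordered instance under the full TGDs. From here on, until $\Goal$ appears, the steps are those of a Datalog-first sequence of $\Sigma$. They create polynomially many nulls.

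If $I$ is ordered, then $\beta_6$ and $\beta_7$ do not produce $\Goal$, and the copy is isomorphic to $I$. Hence the chase with $\Sigma^+$ produces $\Goal$ iff the chase with $\Sigma$ does.

\section{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:ab} and~\ref{lem:bc} lead from (a) through (b) to (c). Given (c), take the generator $G$ from Lemma~\ref{lem:narrow}. By Lemmas~\ref{lem:core} and~\ref{lem:front}, the set $\Sigma_G^+$ satisfies (d). For a fixed set of TGDs, a next Datalog-first step can be found in time polynomial in the current instance. So (d) implies (a).

\section{Proof of Corollary~\ref{cor:examples}}

We verify condition (c). For matching, see Example~\ref{ex:matching}.

For the third query, write all possible constraints as rows $A_eX\leq c_e$ of an integer system, with two rows for each equation. The circuit $Y(y)$ computes non-negative integers $\lambda_e$. It checks that they vanish on the rows absent from $y$, that $\sum_e\lambda_eA_e=0$, and that $\sum_e\lambda_ec_e<0$. The circuit $N(x)$ computes an integer vector $\xi$ and an integer $q$. It checks that $q>0$ and that $A_e\xi\leq qc_e$ for all rows present in $x$. By Farkas' lemma and polynomial-time linear programming~\cite{s1986}, the appropriate certificate exists and can be computed in polynomial time.

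If both checks succeed and $y\leq x$, then $\lambda_e(A_e\xi)\leq q\lambda_ec_e$ for every row. Hence
\[ 0=\Big(\sum\nolimits_e\lambda_eA_e\Big)\xi=\sum\nolimits_e\lambda_e(A_e\xi)\leq q\sum\nolimits_e\lambda_ec_e<0. \]
This argument uses only the ordered-ring laws for binary integers and induction on the lengths of the sums. It is therefore a proof in Cook's theory PV. The propositional translations of a theorem of PV have polynomial-time constructible EF proofs~\cite{c1975,k1995}. We take the checking circuits from this translation and substitute the computed certificates.

The second query is treated in the same way over $\mathbb{F}_2$. Gaussian elimination finds either a solution $\xi$, or multipliers supported on the present equations with $\sum_e\lambda_eA_e=0$ and $\sum_e\lambda_ec_e=1$. The same calculation, with equalities, gives $0=1$.

\section{Proof of Proposition~\ref{prop:monitor}}

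Suppose that the claim fails for some $k$. There are finitely many edge types. So there is a $d$ such that every monitor graph with a path of length $d$ is $k$-cyclic, as observed in~\cite{msl2009}. Skolemize $\Sigma$, with all body variables as arguments. In a sequence that is not $k$-cyclic, every null corresponds to a term of depth at most $d$. There are polynomially many such terms over $[n]$ and the constants of $\Sigma$.

Grounding the Skolemized rules over these terms gives a propositional Horn program of polynomial size. By our assumption it derives $\Goal$ on every ordered instance with a perfect matching. Since $\Sigma$ expresses the query, it does so on no other ordered instance. Unrolling its fixed-point computation gives monotone circuits of polynomial size for perfect matching, contrary to~\cite{r1985}.

\section{Proof of Theorem~\ref{thm:complete}}

Being a package for size $n$ is decidable in polynomial time, because every inference involves a bounded number of variables. Totality is decidable by exhaustive search. We run this search with a delay, in the manner of~\cite{l1975}.

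Let $M$ be any Turing machine with an explicit polynomial clock. Define a generator $M^*$ as follows. On input $1^n$, it simulates $n$ steps of a fixed exhaustive search for some $n'$ such that $M(1^{n'})$ is not a total package for size $n'$. If the search succeeds, or if $M(1^n)$ is not a package for size $n$, it outputs a trivial total package with $Y=y_1\wedge\neg y_1$ and $N=x_1\vee\neg x_1$. Otherwise it outputs $M(1^n)$.

If $M$ outputs only total packages, then $M^*$ has the same outputs. If not, the search succeeds after finitely many steps, and $M^*$ outputs the trivial package for all large $n$. In both cases all but finitely many packages of $M^*$ are total. By Lemma~\ref{lem:core}, the Datalog-first sequences of $\Sigma_{M^*}$ on ordered instances are polynomially bounded, since the exceptional sizes contribute only a constant. By Lemma~\ref{lem:front}, those of $\Sigma_{M^*}^+$ are polynomially bounded on all source instances.

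Add to $\Sigma_{M^*}^+$ a tautological rule over a new relation whose name encodes $M$ and its clock. Let $\mathcal{K}$ be the class of all resulting sets. To decide membership, decode $M$, recompute the set and compare. We have just shown the first property. For the second, use Theorem~\ref{thm:main} and let $M$ be the generator from Lemma~\ref{lem:narrow}.

\section{Proof of Theorem~\ref{thm:ptime}}

{\bf First claim.} Let $Q$ be monotone and in \textsc{PTime}. Take polynomial-time constructible circuits $Y$ for $Q_n$ and $N$ for $\neg Q_n$. Then the formulas (\ref{eq:dual}) are tautologies, computable from $1^n$ in polynomial time. Extend EF to a proof system that also accepts $1^n$ as a proof of the $n$-th formula. If EF is p-optimal, these proofs translate into EF proofs in polynomial time. So $Q$ has a provable duality.

{\bf Second claim.} We encode strings by small sets that can be recovered from any superset of density at most $1/2$. We use the extractors of~\cite{guv2009}, with error $1/4$. There is a constant $c$ such that, for $L\geq2$ and even $k$ with $2\leq k\leq L$, there is a uniformly polynomial-time function $E(w,s)\in\{0,1\}^{k/2}$ with the following property. Here $w\in\{0,1\}^L$, and $s$ ranges over at most $L^c$ seeds. If $w$ is uniform on a set of at least $2^k$ strings and $s$ is a uniform seed, then $E(w,s)$ has statistical distance at most $1/4$ from uniform.

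Let $q$ be the least power of two above $L^{2c+2}$, and let $k=2\log_2 q$. We take $L$ large enough that $k\leq L$, and identify the range of $E$ with $\mathbb{Z}_q$. If $X\subseteq\mathbb{Z}_q$ and $|X|\leq q/2$, then fewer than $q^2$ strings $w$ satisfy $E(w,s)\in X$ for all $s$. Put
\[ \Gamma(w):=\{E(w_1\cdots w_j0^{L-j},s)\mid j\in[L],\ s\mbox{ a seed}\}. \]
Then $|\Gamma(w)|^2<q$, and in particular $|\Gamma(w)|<q/2$. For $|X|\leq q/2$ we can list all $w$ with $\Gamma(w)\subseteq X$ in time polynomial in $L$. To do so, extend prefixes one bit at a time; fewer than $q^2$ prefixes of each length survive.

Let $(A,B)$ be a disjoint \textsc{NP} pair. We may assume that the witnesses for strings $u$ of length $\nu$ have length exactly $L$, a sufficiently large polynomial in $\nu$. For $X\subseteq\mathbb{Z}_q$ define $g(u,X)\in\{0,1\}$ as follows.
\begin{itemize}
\item If $|X|\leq q/2$, then $g(u,X)=1$ iff $\Gamma(w)+r\subseteq X$ for some $r\in\mathbb{Z}_q$ and some witness $w$ for $u\in A$.
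\item If $|X|>q/2$, then $g(u,X)=0$ iff $\Gamma(w)\cap X=\emptyset$ for some witness $w$ for $u\in B$.
\end{itemize}
By the listing procedure, $g$ is computable in polynomial time. It is monotone in $X$ within each of the two ranges. If $u\notin A$, it is $0$ on the first range, and if $u\notin B$, it is $1$ on the second. Since $A$ and $B$ are disjoint, $g$ is monotone in $X$.

Let $\hat{u}\in\{0,1\}^{2\nu}$ be $u$ followed by its bitwise complement. Put $f(\hat{u},X):=g(u,X)$. For all other $z\in\{0,1\}^{2\nu}$, let $f(z,X)=1$ iff $|z|>\nu$. Then $f$ is monotone in all its bits. Choose a strictly increasing polynomial $n(\nu)\geq\max(2\nu,q)$. We regard $f$ as a query on ordered instances of size $n(\nu)$ with two unary data relations. Surplus bits are ignored, and the query is $0$ on all other sizes.

By $(\ast)$, this query has a provable duality. Substitute $\hat{u}$ for $z$, and $0$ for the surplus bits, in both circuits and in the proof. In polynomial time we obtain circuits $Y_u,N_u$ with $q$ inputs and an EF proof $\pi_u$ of (\ref{eq:dual}) for them.

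Call a tuple $(1^q,Y,N,\pi)$ {\it valid} if $Y$ and $N$ are circuits with $q$ inputs and $\pi$ is an EF proof of (\ref{eq:dual}) for them. We read inputs as subsets of $\mathbb{Z}_q$ and define two sets that do not depend on $(A,B)$.
\begin{itemize}
\item $U_0$ contains the valid tuples for which some $S\subseteq\mathbb{Z}_q$ with $|S|^2<q$ satisfies $Y(S+r)=1$ for all $r\in\mathbb{Z}_q$.
\item $U_1$ contains the valid tuples for which some $T\subseteq\mathbb{Z}_q$ with $|T|^2<q$ satisfies $N(\mathbb{Z}_q\setminus T)=1$.
\end{itemize}
Both sets are in \textsc{NP}. They are disjoint: since $|S|\,|T|<q$, some $r$ is not of the form $t-s$ with $t\in T$ and $s\in S$. For this $r$ we have $S+r\subseteq\mathbb{Z}_q\setminus T$, contrary to (\ref{eq:dual}).

If $u\in A$ with witness $w$, then $S=\Gamma(w)$ shows that $(1^q,Y_u,N_u,\pi_u)\in U_0$. If $u\in B$ with witness $w$, then $T=\Gamma(w)$ shows that this tuple is in $U_1$. Hence $(U_0,U_1)$ is complete.

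\end{document}
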